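# The Price of Social Distancing for Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset of a training set is *consistent* if the nearest-neighbor rule over it classifies every training point correctly. The SFCNN algorithm finds a consistent subset of size $O(\kappa\log(1/\gamma))$ in fixed dimension, where $\kappa$ is the number of nearest-enemy points and $\gamma$ is the margin. It does so by keeping the selected points apart, relative to their nearest-enemy distances. We determine what this distancing costs on random, linearly separable data.

Draw $n$ independent points from a box in $\mathbb R^d$, for fixed $d\ge3$, with density proportional to $|z|^{\alpha-1}$ in the last coordinate $z$, and label them by the sign of $z$. For $1\le\alpha<d/2$, which includes the uniform distribution, we prove that with high probability *every* distanced consistent subset has size $\kappa$, up to polylogarithmic factors. For $1<\alpha<d/2$ we also find the size of the smallest consistent subset, to the same precision. It is polynomially smaller, and it is at most $\kappa^\varepsilon$ when $\alpha$ is close enough to $d/2$.

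## 1 Introduction

Let $P\subset\mathbb R^d$ be a training set of $n$ labeled points. The nearest-neighbor rule answers a query with the label of the closest stored point. To save space and time, one stores only a subset $R\subseteq P$ and asks that it be *consistent*: the rule over $R$ must give each point of $P$ its own label. Finding a small consistent subset is the *nearest-neighbor condensation* problem [13].

An *enemy* of $p\in P$ is a point of $P$ with a different label, and $d_{\rm ne}(p)$ is the distance from $p$ to its nearest enemy. Let $\kappa$ count the points that are the nearest enemy of some point. The *margin* $\gamma$ is the least value of $d_{\rm ne}$ divided by the diameter of $P$.

Flores-Velazco [7] showed that the FCNN heuristic [2] can select far more than $\kappa$ points. It adds misclassified points in batches, and the points of a batch may nearly coincide. Adding them one at a time gives the algorithm SFCNN, which selects $O(\kappa\log(1/\gamma))$ points in fixed dimension. That analysis rests on a single property.

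**Definition.** For $0\le\delta\le1$, a subset $R\subseteq P$ is *$\delta$-distanced* if
$$\|p-q\|\ge\delta\min\{d_{\rm ne}(p),d_{\rm ne}(q)\}\qquad\text{for all distinct }p,q\in R.$$
It is *distanced* if this holds with $\delta=1$. We write $\mathrm{opt}_\delta$ for the least size of a $\delta$-distanced consistent subset, and $\mathrm{opt}=\mathrm{opt}_0$.

The argument of [7, Theorem 2] bounds every distanced set by $O(\kappa\log(1/\gamma))$. Indeed, its points with a common nearest enemy and with $d_{\rm ne}\in[r,2r)$ are $r$-separated in a ball of radius $2r$.

A point $p$ that is misclassified when it is added lies at distance at least $d_{\rm ne}(p)$ from all earlier points. So the output of SFCNN is distanced, whichever points it chooses. The outputs of CNN [13] and RSS [8] are also distanced, and so is any pruning of these outputs.

One might hope that better choices, or a pruning pass, would bring SFCNN close to the optimum on benign data. We show that this fails even for random points separated by a hyperplane.

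**Related work.** Computing $\mathrm{opt}$ is NP-hard [15]. Gottlieb, Kontorovich and Nisnevitch [10] give an approximation algorithm and hardness of approximation in doubling metrics; see also Chitnis [4]. The approximation guarantee for SFCNN in [7] comes from a comparison with that algorithm.

The closest lower bound is due to Flores-Velazco and Mount [8], who construct training sets on which every consistent subset has $\Omega(\kappa)$ points. There the optimum itself is large, so the construction says nothing about the cost of distancing. The same authors extend the distancing analysis to coresets in [9]. Christiansen [5] bounds the size of CNN from above, and Kerem and Weiss [14] prove compression rates for net-based prototype rules on random samples. We know of no earlier lower bound for all distanced subsets of a random sample.

We use two standard ideas: lifting a Voronoi diagram to a convex hull [6], and reflecting points across a surface to make it a Voronoi boundary [1, 11]. We also use Bárány's bound on the probability of convex position [3].

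**Contributions.** We study the random model of the abstract, for fixed $d\ge3$ and $1\le\alpha<d/2$. Put
$$K=n^{\frac{d-1}{d-1+\alpha}},\qquad \eta=\frac{(d-1)(d-2\alpha)}{d(d-1)-2\alpha},\qquad \theta=\frac{\alpha(d-1)(d+2\alpha-4)}{(d-2\alpha)(d-1+\alpha)}.$$
The exponent $\eta$ is strictly smaller than the exponent of $K$. The following hold with high probability, up to polylogarithmic factors.

- Both $\kappa$ and the size of every distanced consistent subset equal $K$. So no algorithm with distanced output improves on the bound for SFCNN, even on uniform points.
- Every $\delta$-distanced consistent subset has at least $\max\{K\delta^\theta,n^\eta\}$ points. A polynomial saving therefore requires a polynomially small $\delta$.
- If $\alpha>1$, then $\mathrm{opt}=n^\eta$. As $\alpha$ approaches $d/2$, the ratio $\mathrm{opt}_1/\mathrm{opt}$ becomes $\kappa^{1-\varepsilon}$, nearly the largest that the bound of [7] permits.

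For example, when $d=3$ and $\alpha=4/3$, distancing requires about $n^{3/5}$ points and the optimum has about $n^{1/5}$. The threshold $d/2$ is sharp: above it, two points suffice.

We do not prove a matching upper bound on $\mathrm{opt}$ at $\alpha=1$, nor on $\mathrm{opt}_\delta$ for intermediate, polynomially small $\delta$. The cases $d=2$ and $\alpha=d/2$ are not treated.

**Preliminaries.** Fix $d\ge3$ and $\alpha\ge1$, and write $D=d-1$ and $L=\ln n$. A point $p=(\bar p,z_p)$ has *projection* $\bar p\in\mathbb R^D$ and *height* $h_p=|z_p|$. We identify $\mathbb R^D$ with the *base plane* $z=0$, and $\operatorname{vol}$ denotes $D$-dimensional volume.

Let $Q=[-\frac12,\frac12]^D$. Let $\mu$ be the distribution on $\mathcal B=Q\times[-1,1]$ with density $\frac\alpha2|z|^{\alpha-1}$, so that the slab $|z|\le u$ has measure $u^\alpha$ for $u\le1$. The set $P$ consists of $n$ independent points from $\mu$, red above the base plane and blue below it. Note that $d_{\rm ne}(p)\ge h_p$. We assume general position, which holds almost surely. In particular, no bisector of two points of $P$ is horizontal.

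Constants depend only on $d$ and $\alpha$. We write $A\lesssim B$ for $A\le L^{O(1)}B$, and $A\approx B$ if also $B\lesssim A$. *With high probability* (w.h.p.) means with probability tending to 1.

The bisector of a red point $a$ and a blue point $b$ is the graph of the affine function
$$\phi_{ab}(x)=\frac{\|x-a\|^2-\|x-b\|^2}{2(h_a+h_b)},\qquad x\in\mathbb R^D.$$
Points above it are closer to $a$. Its vertical distance from each of $a$ and $b$ is
$$w_{ab}=\frac{\|a-b\|^2}{2(h_a+h_b)}\ge\frac{\|a-b\|}2 .$$

Call a set *simple* if it is a Boolean combination of $O(1)$ ellipsoids and halfspaces.

**Lemma 1.** *The following hold w.h.p.*

*(a) Every point of $P$ has height at least $n^{-1/\alpha}/L$.*

*(b) Every simple set $Z$ contains $O(n\mu(Z)+L)$ points of $P$. If it contains none, then $\mu(Z)=O(L/n)$.*

*(c) If a convex set $C\subseteq\mathcal B$ lies on one side of the base plane and has no point of $P$ in its interior, then $\mu(C)=O(L/n)$.*

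*(d) For all $\rho\ge n^{-1/\alpha}/L$, the number of red–blue pairs at distance at most $\rho$ is $\lesssim n^2\rho^{D+2\alpha}$.*

*Proof.* Part (a) is a union bound. Part (b) is the relative approximation theorem for ranges of bounded VC-dimension [12].

For (c), let $E\subseteq C$ be the John ellipsoid, with center at height $h$. The $d$-fold dilate of $E$ contains $C$, so heights in $C$ are at most $(d+1)h$. Half of $E$ has height at least $h$. Hence $\mu(C)=O(\mu(E))$, and (b) applies to the interior of $E$.

For (d), the expected number of such pairs is $O(n^2\rho^\alpha\rho^{D+\alpha})$. Apply Markov's inequality, with a factor $L^2$, to the $O(L)$ relevant powers of two. ∎

## 2 Keeping Distance is Expensive

**Theorem 2.** *Let $d\ge3$ and $1\le\alpha<d/2$. With high probability, for all $\delta\in[0,1]$ simultaneously,*
$$\mathrm{opt}_\delta\gtrsim\max\{K\delta^\theta,\ n^\eta\}.$$

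Here is the intuition. A distanced subset must handle each patch of the base plane with points that lie about one patch-width away. Suppose that region holds $N$ sample points, and hence about $N^2$ red–blue pairs. To separate the region correctly, a bisector must match the base plane in $d$ parameters, each to relative precision $N^{-1/\alpha}$. About $N^{2-d/\alpha}$ pairs do so, and for $\alpha<d/2$ this forces $N$ to be small.

Actual Voronoi cells can be thin, slanted and of unequal sizes, and they are chosen after the sample is seen. The next three lemmas allow for this. They also hold with the colors exchanged.

**Lemma 3.** *Let $p\in\mathcal B$ lie off the base plane, let $C\subseteq Q$ be a convex body, and let $\rho,\tau>0$. Consider the points of $\mathcal B$ on the other side of the base plane that are within distance $\rho$ of $p$, and whose bisector with $p$ satisfies $|\phi|\le\tau$ on $C$. They lie in a simple set of measure $O(\rho^{D+\alpha-1}\tau^d/\operatorname{vol}C)$.*

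*Proof.* Say $p=b$ is blue. Take a simplex in $C$ of volume $\Omega(\operatorname{vol}C)$, and impose $|\phi_{ab}|\le\tau$ only at its $d$ vertices. Each of the resulting inequalities places $a$ inside or outside a ball, so the set of admissible $a$ is simple.

Write $\phi_{ab}(x)=\langle u,x-\bar b\rangle+y$. The admissible $(u,y)$ have Lebesgue measure $O(\tau^d/\operatorname{vol}C)$. With $k=h_a+h_b\le\rho$, we have
$$\bar a=\bar b-ku,\qquad y=\tfrac12k(1+\|u\|^2)-h_b.$$
Thus $da=k^D\,du\,dk\le2\rho^D\,du\,dy$. Finally, the density of $\mu$ at $a$ is $O(\rho^{\alpha-1})$. ∎

Call a set $B$ of blue points *exposed* if each of them is the unique nearest point of $B$ to some point of the base plane.

We use the following theorem of Bárány [3]. The probability that $j$ independent uniform points of a convex body in $\mathbb R^d$ are in convex position is at most $(c_d\,j^{-2/D})^j$.

**Lemma 4.** *Let $0<h\le1$.*

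*(a) If $\delta>0$, an exposed $\delta$-distanced set with heights in $[h,2h]$ has $O((\delta h)^{-D})$ points.*

*(b) The probability that $M$ independent points from $\mu$ are blue, have heights in $[h,2h]$, and form an exposed set is at most $\big(O(h^{\alpha-2}M^{-2/D})\big)^M$.*

*Proof.* Divide $Q$ into $N=\Theta(h^{-D})$ equal cubes of side at most $h$. Map the points $b$ that project into the cube with center $o$ by
$$b\mapsto\big((\bar b-o)/h,\ \|b-o\|^2/h^2\big).$$
On heights in $[h,2h]$, this is a scaling by $1/h$ followed by an $O(1)$-bi-Lipschitz map into a fixed cube of $\mathbb R^d$. For each $x\in\mathbb R^D$, the quantity $\|x-b\|^2$ is an affine function of the image of $b$. So the image of an exposed set is in convex position.

For (a), the points are at pairwise distance at least $\delta h$. Their images are $\Omega(\delta)$-separated on the boundary of a convex set of diameter $O(1)$. There are therefore $O(\delta^{-D})$ of them per cube.

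For (b), the image of $\mu$ has density $O(h^{D+\alpha})$. So $j$ given points fall in this part of $\mathcal B$ and have images in convex position with probability at most $(O(h^{D+\alpha}j^{-2/D}))^j$. There are $N^M$ assignments of the points to cubes. If the cubes receive $j_1,\dots,j_N$ points, then $\prod j_i^{j_i}\ge(M/N)^M$ by convexity. The total probability is at most $\big(O(Nh^{D+\alpha}(N/M)^{2/D})\big)^M$, as claimed. ∎

**Lemma 5.** *W.h.p., the following holds for all $M\ge1$ and all powers of two $h,\rho,\tau,v\in[n^{-3},n]$ with $h\le1$. Let $(a_i,b_i)$, $1\le i\le M$, be disjoint red–blue pairs of $P$ with $h_{b_i}\in[h,2h]$ and $\|a_i-b_i\|\le\rho$. Suppose that for each $i$ there is a convex set $C_i\subseteq Q$, of volume at least $v$, on which $|\phi_{a_ib_i}|\le\tau$ and on which $b_i$ is nearest among $b_1,\dots,b_M$. Then*
$$n^2h^{\alpha-2}\rho^{D+\alpha-1}\tau^dM^{-2/D}(Mv)^{-d}\ge L^{-5}.\tag{1}$$

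*Proof.* The points $b_i$ form an exposed set. Let $V_i\supseteq C_i$ be the part of $Q$ on which $b_i$ is nearest among them, and let $v_i=\operatorname{vol}V_i$. Then $\sum v_i\le1$, so $\prod v_i\le M^{-M}$.

We claim that $|\phi_{a_ib_i}|=O(\tau v_i/v)$ on $V_i$. Suppose $|\phi_{a_ib_i}(x)|=J\tau$ with $x\in V_i$ and $J>1$. Consider the sets $(1-\lambda)C_i+\lambda x$, where $\lambda$ ranges over the multiples of $3/J$ in $[0,\frac12]$. They lie in $V_i$, each has volume at least $2^{-D}v$, and $\phi_{a_ib_i}$ takes disjoint ranges of values on them. There are at least $J/6$ of them, so $J=O(v_i/v)$.

Now fix the indices of the pairs and condition on the $b_i$, which determine the $V_i$. By the claim and Lemma 3, the point $a_i$ is suitable with probability $O(\rho^{D+\alpha-1}\tau^dv^{-d}v_i^D)$, independently for each $i$. The indices can be chosen in at most $n^{2M}/M!\le(en^2/M)^M$ ways.

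Combining these bounds with Lemma 4(b), the expected number of configurations is at most $(O(F))^M$, where $F$ is the left side of (1). Summing over all $M$ with $F<L^{-5}$, and over the $O(L^4)$ choices of the parameters, gives $o(1)$. ∎

*Proof of Theorem 2.* Assume the conclusions of Lemmas 1 and 5. Let $R$ be a $\delta$-distanced consistent subset of size $m$. We call its points *sites*, and *cells* are the Voronoi cells of $R$. The claimed bound is at most $K$, so we may assume $m\le K$.

**Choosing a scale.** The decision boundary of $R$ is the graph of $\phi=\min_a\max_b\phi_{ab}$, where $a$ ranges over red sites and $b$ over blue sites. By consistency and Lemma 1(c), the part of a cell that lies on the wrong side of the base plane has measure $O(L/n)$. These parts cover the region of $\mathcal B$ between the base plane and the graph. Hence
$$\int_Q\min(1,|\phi|)^\alpha=O(mL/n)=o(1).$$

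For almost every $x$, the point $q(x)=(x,\phi(x))$ has exactly two nearest sites, a red one $a(x)$ and a blue one $b(x)$. Put $w(x)=w_{a(x)b(x)}$. Let $T_0$ be the largest power of two not exceeding $n^{-1/\alpha}$.

By Lemma 1(a), heights and the values $w(x)$ fall into $O(L)$ dyadic ranges. After possibly exchanging the colors, the pigeonhole principle gives a set $X\subseteq Q$ with $\operatorname{vol}X\gtrsim1$, and powers of two $T\in[T_0,\frac12]$, $w$, $h$, $h'$, such that on $X$
$$0\le\phi(x)\le2T,\quad w(x)\in[w,2w],\quad h_{b(x)}\in[h,2h],\quad h_{a(x)}\in[h',2h'],$$
and such that $\phi\ge T$ on $X$ unless $T=T_0$. In either case $m\gtrsim nT^\alpha$. Also $h,h'\le\|a(x)-b(x)\|\le4w$.

For a site $p$, let $X_p$ be the set of $x\in X$ with $p\in\{a(x),b(x)\}$.

**Cones.** The map $(x,\lambda)\mapsto p+\lambda(q(x)-p)$ sends $X_p\times(0,1)$ injectively into the interior of the cell of $p$, within $\mathcal B$. Its Jacobian is $w(x)\lambda^D$.

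For blue sites, restrict to $\lambda>1-\frac18\min(1,T/h)$. For red sites, do the same with $h'$. The images are disjoint and lie in the slab $|z|\le3T$. Comparing volumes gives
$$w\min(1,T/h)\lesssim T,\qquad w\min(1,T/h')\lesssim T.\tag{2}$$
If $\phi\ge T$ on $X$, the restricted image for a blue site $b$ lies in $z\ge T/2$, on the wrong side of the base plane. So Lemma 1(c) gives
$$\operatorname{vol}(X_b)\cdot w\min(1,T/h)\,T^{\alpha-1}\lesssim1/n.\tag{3}$$
If $T=T_0$, then (3) follows directly from (2).

**Low sites.** Suppose $\min(h,h')\le4T$. Then (2) gives $w\lesssim T$, and hence $h\lesssim T$. By (3), $\operatorname{vol}X_b\lesssim1/(nwT^{\alpha-1})$. By Lemma 1(d), the number of blue sites with $X_b\ne\emptyset$ is $\lesssim n^2w^{D+2\alpha}$. Therefore
$$1\lesssim\operatorname{vol}X\lesssim nw^{D+2\alpha-1}T^{1-\alpha}\lesssim nT^{D+\alpha}.$$
It follows that $m\gtrsim nT^\alpha\gtrsim K$, and we are done.

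**High sites have flat bisectors.** From now on $h,h'>4T$. Then (2) and (3) give
$$h\approx h'\approx w,\qquad\operatorname{vol}X_b\lesssim1/(nT^\alpha).$$

For a blue site $b$, let $C_b\subseteq Q$ be the section of its cell by the plane $z=0$. For a red site $a$, let $C_a\subseteq Q$ be the section of its cell by the plane $z=2T$, projected. These sets are convex, and those of one color have total volume at most 1.

For $x\in X_p$, the segment from $p$ to $q(x)$ crosses the plane that defines $C_p$. Let $\pi_p(x)\in C_p$ be the projection of the crossing point. The crossing occurs at a parameter $\lambda\ge1-2T/\min(h,h')\ge\frac12$. This has two consequences.

- The map $\pi_p:X_p\to C_p$ is injective, with Jacobian $w(x)\lambda^D/|\phi(x)-z_p|\approx1$. In particular, $\operatorname{vol}X_p\lesssim\operatorname{vol}C_p$.
- The crossing point is at vertical distance $(1-\lambda)w(x)\lesssim T$ from the bisector of $a(x)$ and $b(x)$.

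The *core* of a convex body $C\subset\mathbb R^D$ is its copy shrunk by a factor $1-\epsilon$ about the centroid. It misses at most a $D\epsilon$ fraction of the volume. A nonnegative affine function on $C$ is at least $1/d$ times its maximum at the centroid, and hence at least $\epsilon/d$ times its maximum throughout the core.

Take $\epsilon=L^{-c}$ for a large constant $c$. Writing $a=a(x)$ and $b=b(x)$, discard every $x\in X$ for which one of the following holds:

- $\pi_a(x)$ or $\pi_b(x)$ is outside the corresponding core;
- $\operatorname{vol}X_b<\epsilon\operatorname{vol}C_b$;
- $\operatorname{vol}C_b<\epsilon/m$.

The discarded volume is at most $\epsilon$ times a power of $L$ that does not depend on $c$. So half of $X$ remains when $c$ is large. One more pigeonhole step gives $X'\subseteq X$ with $\operatorname{vol}X'\gtrsim1$, and a power of two $v$, such that $\operatorname{vol}C_{b(x)}\in[v,2v]$ on $X'$. Moreover,
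$$1/m\lesssim v\lesssim1/(nT^\alpha).\tag{4}$$

Let $x\in X'$, $a=a(x)$ and $b=b(x)$. The function $\phi_{ab}$ is nonnegative on $C_b$ and is $\lesssim T$ at the core point $\pi_b(x)$. Likewise, $2T-\phi_{ab}$ is nonnegative on $C_a$ and is $\lesssim T$ at $\pi_a(x)$. Hence there is a power of two $\tau\approx T$ such that
$$|\phi_{a(x)b(x)}|\le\tau\quad\text{on }C_{a(x)}\cup C_{b(x)},\qquad\text{for all }x\in X'.\tag{5}$$

**Counting the high sites.** Put
$$s=v^{1/D},\qquad t=(nv)^{-1/\alpha},\qquad H=\min(1,s/\delta),$$
with $H=1$ if $\delta=0$. By (4), $T\lesssim t$.

Each blue site accounts for volume $\lesssim v$ of $X'$, so $\gtrsim1/v$ blue sites occur on $X'$. They form an exposed set, and Lemma 4(a) gives $h\lesssim H$. This is the only use of distancing.

If $t>s$, then $1/v>K$ and (4) finishes the proof. So assume $t\le s\le H$, and define
$$\Lambda=n^2H^{d+2\alpha-4}s^2t^d,\qquad\Pi=nH^{D+\alpha-1}t^d/v.$$
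We claim that $\Lambda\gtrsim1$. Substituting $n=t^{-\alpha}s^{-D}$ gives
$$\Lambda=\Big(\frac tH\Big)^{d-2\alpha}\Big(\frac Hs\Big)^{2(d-2)},\qquad\Pi=\Big(\frac tH\Big)^{d-\alpha}\Big(\frac Hs\Big)^{2D}.$$
Thus $\Lambda=\Pi^{(d-2)/D}(H/t)^{d(\alpha-1)/D}$, which proves the claim if $\Pi\ge1$.

Suppose $\Pi<1$. We show that each red site $a$ also accounts for volume $\lesssim v$ of $X'$. This is immediate if $\operatorname{vol}C_a\le v$. Otherwise, by (5) and Lemma 3 with $\rho=4w\lesssim H$, the sites $b(x)$ for $x\in X_a\cap X'$ lie in a simple set $Z$ with $n\mu(Z)\lesssim\Pi<1$. By Lemma 1(b) there are $\lesssim1$ of them, and each accounts for volume $\lesssim v$.

A greedy choice now yields $M\gtrsim1/v$ disjoint pairs $(a(x),b(x))$ with $x\in X'$. By (5), Lemma 5 applies to them with the sets $C_{b(x)}$ and with $\rho=4w\approx h$. Since $d+2\alpha-4>0$, it gives
$$1\lesssim n^2h^{d+2\alpha-4}\tau^dv^{2/D}\lesssim\Lambda.$$
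This proves the claim, which can be rewritten as
$$(1/v)^{d/\alpha-2/D}\,H^{d+2\alpha-4}\gtrsim n^{d/\alpha-2}.$$
Using $H\le1$ gives $1/v\gtrsim n^\eta$. Using $H\le v^{1/D}/\delta$ gives
$$(1/v)^{\frac{(d-2\alpha)(D+\alpha)}{\alpha D}}\gtrsim n^{\frac{d-2\alpha}{\alpha}}\delta^{d+2\alpha-4},$$
that is, $1/v\gtrsim K\delta^\theta$. Since $m\gtrsim1/v$, the theorem follows. ∎

**Corollary 6.** *Let $d\ge3$ and $1\le\alpha<d/2$. W.h.p., $\kappa\approx K$ and every distanced consistent subset has size $\approx\kappa$. This includes every possible output of SFCNN, CNN and RSS.*

*Proof.* Let $q$ be the nearest enemy of $p$. Take the point of the segment $pq$ that is on the side of $q$ at height $h_q/2$. The ball of radius $h_q/4$ around it lies on the side of $q$, and inside the open ball of radius $\|p-q\|$ around $p$. So it contains no point of $P$.

This ball has measure $\Omega(h_q^{D+\alpha})$, so Lemma 1(b) gives $h_q\lesssim n^{-1/(D+\alpha)}$. Applying Lemma 1(b) to the slab of that height gives $\kappa\lesssim K$.

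By Lemma 1(a), $\log(1/\gamma)=O(L)$. Every distanced consistent subset $R$ therefore satisfies $K\lesssim|R|\lesssim\kappa\lesssim K$. ∎

## 3 Crowding Far from the Boundary

Without distancing, a small patch of the base plane can be handled by points far above and below it. There are many more candidate pairs there, and for $\alpha>1$ they attain the bound of Theorem 2.

**Theorem 7.** *Let $d\ge3$ and $1<\alpha<d/2$. With high probability, $\mathrm{opt}\approx n^\eta$.*

Only the upper bound remains to be proved. For $x\in\mathbb R^D$ write $\ell_p(x)=\|x-p\|^2$. Suppose all sites have height at least $\frac14$. Let $f$ and $g$ be the minima of $\ell_a$ over the red sites and of $\ell_b$ over the blue sites. Expanding squared distances shows that a red point $p$ is classified correctly whenever
$$f(\bar p)-g(\bar p)<h_p.\tag{6}$$
The symmetric statement holds for blue points.

We make both $f$ and $g$ follow one function $\Psi$ from above. Pairs that are nearly mirror images keep $|f-g|$ small, which handles all but the lowest points of $P$. Each of those receives a site of its own, at a peak of $\Psi$.

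**Mirror pairs.** Define
$$\sigma_0=(L^2/n)^{1/(d+1)},\qquad t(\sigma)=\big(L^4/(n^2\sigma^2)\big)^{1/d}.$$
The function $t$ is decreasing, and $t(\sigma_0)=\sigma_0^2$. Let $\mathcal B_0=(1-\frac1{8D})Q\times[\frac13,\frac23]$.

**Lemma 8.** *For any fixed $\alpha\ge1$, w.h.p. the following holds. For all $x\in Q$, $c\in\mathcal B_0$ and $\sigma\in[\sigma_0,1/L]$, there are a red $a\in P$ and a blue $b\in P$, of height at least $\frac14$, such that for all $y\in\mathbb R^D$ and $r=\|y-x\|$,*
$$|\ell_a(y)-\ell_c(y)|+|\ell_b(y)-\ell_c(y)|=O(\sigma^2+\sigma r),$$
$$|\ell_a(y)-\ell_b(y)|=O\big(t(\sigma)(1+r/\sigma)\big).$$

*Proof.* The sample can be coupled to contain, w.h.p., a Poisson process of intensity $n\mu/2$. We find the pairs in that process.

Fix $x,c,\sigma$ and put $t=t(\sigma)\le\sigma^2$. Give a point $p$ of either color the coordinates $(\bar p,\ell_p(x))$. Near the coordinates of $c$, the two colors form independent processes of intensity $\Theta(n)$.

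The box centered there, with $D$ sides $\sigma$ and one side $\sigma^2$, contains $\Omega((\sigma^2/t)^d)$ disjoint small boxes with $D$ sides $t/\sigma$ and one side $t$. Any red–blue pair in one small box is suitable, because
$$\ell_p(y)-\ell_{p'}(y)=\ell_p(x)-\ell_{p'}(x)+2\langle\bar p'-\bar p,\,y-x\rangle.$$

A small box contains $\nu=\Theta(nt^d/\sigma^D)$ points of each color in expectation. It misses some color with probability $2e^{-\nu}-e^{-2\nu}\le\exp(-\Omega(\min(\nu,\nu^2)))$. All small boxes fail with probability at most
$$\exp\big(-\Omega(\min\{n\sigma^{d+1},\ n^2t^d\sigma^2\})\big)\le\exp(-\Omega(L^2)).$$
Take a union bound over $x,c,\sigma$ in a grid of spacing $n^{-3}$. Rounding to the grid affects only the constants. ∎

*Proof of Theorem 7.* Define $s$ by $n\,t(s)^\alpha s^D=1/L$. Then $s^{-D}\approx n^\eta$. Since $1<\alpha<d/2$, we have $0<\eta<D/(d+1)$, so $\sigma_0\le s\le1/L$ for large $n$. The construction uses a small constant $\beta\le1$ and a large constant $A$, both fixed at the end.

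**Special points.** For $S\subseteq P$ with set of projections $\bar S$, define the $\beta$-Lipschitz function
$$\sigma(x)=\max\big\{\sigma_0,\ \min\{s,\ \beta\operatorname{dist}(x,\bar S)\}\big\}.$$
Start with $S=\emptyset$, for which $\sigma=s$. While some $p\in P\setminus S$ has $h_p\le A\,t(\sigma(\bar p))$, add it to $S$ and update $\sigma$. From now on, $S$ and $\sigma$ denote the final set and function. Every $p\in S$ has $h_p\le A\sigma_0^2$.

When $p$ is added, either $h_p\le A\,t(s)$, or there is an earlier $p'\in S$ with $r=\|\bar p-\bar p'\|\le s/\beta$ and $h_p\le A\,t(\beta r)$. So each point of $S$ ends a chain of distinct points that starts with the first condition and continues by the second.

The expected number of starting points is $O(s^{-D}/L)$. Each further step multiplies the expected number of chains by at most
$$O\Big(n\int_0^{s/\beta}t(\beta r)^\alpha r^{D-1}\,dr\Big)=O(n\,t(s)^\alpha s^D)=O(1/L).$$
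The integral converges because $2\alpha/d<D$. Thus $\mathbb E|S|=O(s^{-D}/L)$, and $|S|\le s^{-D}$ w.h.p.

**The target function.** For each $p\in P$ with $h_p\le A\sigma_0^2$, let $r_p=L^2(nh_p)^{-1/D}$. Let $Q_p\subset\mathbb R^D$ be the closed axis-parallel cube of side $2r_p$ centered at $\bar p$. By Lemma 1(a) and $\alpha>1$, we have $\max r_p=o(1)$.

W.h.p. no point lies in more than $L$ of these cubes. Indeed, the expected number of doubled cubes containing a fixed point is
$$O\Big(L^{2D}\int_0^{A\sigma_0^2}z^{\alpha-2}\,dz\Big)=o(1),$$
again because $\alpha>1$. So at least $L$ of them contain it with probability at most $1/\lceil L\rceil!$. A union bound over a grid of spacing $1/n\le\min r_p$ proves the assertion.

With $u_+=\max(u,0)$, define
$$\Psi(x)=\frac14+\frac{\|x\|^2}{4D}+\frac1{4L}\sum_{p\in S}\big(r_p-\|x-\bar p\|_\infty\big)_+^2 .$$
The summand for $p$ vanishes outside $Q_p$. It is the minimum of the $2D$ functions $(r_p\pm(x-\bar p)_i)_+^2$, so it becomes concave after subtracting $\|x\|^2$. By the overlap bound, $\Psi(x)-\frac12\|x\|^2$ is locally concave, and therefore concave.

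Hence at every $x$ the function $\Psi$ has a *slope*, meaning a vector $\xi$ with
$$\Psi(y)\le\Psi(x)+\langle\xi,y-x\rangle+\tfrac12\|y-x\|^2\qquad\text{for all }y.$$
Every slope equals $x/(2D)+o(1)$. At $x=\bar p$ with $p\in S$, the peak of the summand for $p$ makes the set of slopes contain an $\ell_1$-ball of radius $r_p/(2L)$.

For $x\in Q$, a slope $\xi$ at $x$, and $0\le\lambda=o(1)$, let $c=c(x,\xi,\lambda)$ be the point above the base plane with
$$\bar c=x-\xi/2,\qquad\ell_c(x)=\Psi(x)+\lambda.$$
Then $\bar c=(1-\frac1{4D})x+o(1)$ and $\frac14-o(1)\le h_c^2\le\frac5{16}+o(1)$, so $c\in\mathcal B_0$. Moreover, for all $y$,
$$\ell_c(y)=\Psi(x)+\lambda+\langle\xi,y-x\rangle+\|y-x\|^2\ \ge\ \Psi(y)+\lambda+\tfrac12\|y-x\|^2.\tag{7}$$

**Guards.** Let $p\in S$. Consider the points $c(\bar p,\xi,\lambda)$, where $\xi$ ranges over a cube of slopes of side $\Omega(r_p/L)$ and $0\le\lambda<h_p$. Reflect them in the base plane if $p$ is blue. They form a simple set, the intersection of a prism with half of a spherical shell. Its measure is
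$$\Omega\big((r_p/L)^Dh_p\big)=\Omega(L^2/n).$$
By Lemma 1(b), it contains a point $p^*\in P$, which has the color of $p$. We select $p^*$ as the *guard* of $p$, and say that it is *based* at $\bar p$. It satisfies (7), and $\ell_{p^*}(\bar p)<\Psi(\bar p)+h_p$.

**Covering by pairs.** Build a quadtree on $Q$, splitting a cube while its diameter exceeds the minimum of $\sigma$ on it. A cube of diameter $u\le s$ is split only if $u>\sigma_0$ and it is within distance $u/\beta$ of $\bar S$. So there are $O(s^{-D}+L|S|)$ leaves.

The *type* of a generic point $x\in Q$ records its leaf, the points $p\in S$ with $x\in Q_p$, and, for each such $p$, which of the $2D$ functions attains the minimum. On each type, $\Psi$ agrees with a single convex quadratic polynomial.

To count the types, consider the family consisting of the leaves and the cubes $Q_p$ for $p\in S$. It covers each point $O(L)$ times. A member that meets a member $U$, and is at least as large, contains a corner of $U$. So there are $O(L)$ such members for each $U$. Among the points whose smallest containing member is $U$, the type is thus determined by $O(L)$ hyperplanes. Each $U$ contributes $O(L^D)$ types, and the total is $\lesssim s^{-D}$.

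From each type choose one point $x$. Select the pair given by Lemma 8 for $x$, the scale $\sigma(x)$, and the point $c(x,\nabla\Psi(x),C_0\sigma(x)^2)$. We say that both its sites are based at $x$. If the constant $C_0$ is large enough, Lemma 8 and (7) show that every selected site $p$, whether paired or a guard, satisfies
$$\ell_p(y)\ge\Psi(y)+\tfrac14\|y-x\|^2\qquad\text{for all }y,\tag{8}$$
where $x$ is its base.

Now let $y$ have the same type as the chosen point $x$. Then $\|y-x\|\le\sigma(y)$, and so $\sigma(x)\le2\sigma(y)$. Convexity of the quadratic gives $\Psi(y)\ge\Psi(x)+\langle\nabla\Psi(x),y-x\rangle$. By the equality in (7) and Lemma 8, both sites of the pair have $\ell_p(y)\le\Psi(y)+O(\sigma(y)^2)$. By continuity,
$$\Psi\le f,g\le\Psi+C_1\sigma^2\qquad\text{on }Q,\tag{9}$$
where the constant $C_1\ge1$ does not depend on $\beta$ or $A$. Set $\beta=1/(4\sqrt{C_1})$.

**Consistency.** Let $p\in P$ be red and put $y=\bar p$; the blue case is symmetric. If $p\in S$, its guard gives $f(y)<\Psi(y)+h_p\le g(y)+h_p$, which is (6).

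If $p\notin S$, then $h_p>A\,t(\sigma(y))$. Let $b$ be a blue site attaining $g(y)$, based at $x$. By (8) and (9), $\beta\|y-x\|\le\sigma(y)/2$. There are two cases.

- *The site $b$ is a guard.* Then $x\in\bar S$, so $\beta\operatorname{dist}(y,\bar S)<\sigma(y)$, which forces $\sigma(y)=\sigma_0$. By (9), $f(y)-g(y)\le C_1\sigma_0^2=C_1t(\sigma(y))$.
- *The site $b$ is paired with a red site $a$.* The Lipschitz property gives $\frac12\sigma(y)\le\sigma(x)\le\frac32\sigma(y)$. By Lemma 8, $f(y)-g(y)\le\ell_a(y)-\ell_b(y)=O(t(\sigma(y)))$.

Neither constant depends on $A$. Choosing $A$ larger than both gives (6). The selected set is therefore consistent, and it has $\lesssim s^{-D}\approx n^\eta$ points. ∎

**Corollary 9.** *For every $d\ge3$ and $\varepsilon\in(0,1)$ there is an $\alpha\in(1,d/2)$ such that, w.h.p., $\mathrm{opt}\le\kappa^\varepsilon$ and every distanced consistent subset has at least $\kappa^{1-\varepsilon}\,\mathrm{opt}$ points.*

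*Proof.* As $\alpha$ increases to $d/2$, the exponent $\eta$ tends to 0, while the exponent of $K$ stays above $D/(D+d/2)$. Choose $\alpha$ with $n^\eta\le K^{\varepsilon/2}$, and apply Corollary 6 and Theorem 7. ∎

**Beyond the threshold.** If $\alpha>d/2$, then w.h.p. $\mathrm{opt}_1=\mathrm{opt}=2$. Lemma 8 with $\sigma=1/L$ gives a pair with $|\ell_a-\ell_b|\lesssim n^{-2/d}$ on $Q$. By Lemma 1(a), every height in $P$ exceeds this bound for large $n$, so the pair is consistent by (6). Two points of different colors are always distanced.

Thus the growth exponent of $\mathrm{opt}$ tends to 0 as $\alpha$ increases to $d/2$. The growth exponent of $\mathrm{opt}_1$ instead tends to $(2d-2)/(3d-2)$, and drops to 0 once $\alpha$ passes $d/2$.

## References

[1] A. Abdelkader, C. L. Bajaj, M. S. Ebeida, A. H. Mahmoud, S. A. Mitchell, J. D. Owens, and A. A. Rushdi. Sampling conditions for conforming Voronoi meshing by the VoroCrust algorithm. In *Proc. SoCG*, 2018.

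[2] F. Angiulli. Fast nearest neighbor condensation for large data sets classification. *IEEE Trans. Knowl. Data Eng.*, 19(11):1450–1464, 2007.

[3] I. Bárány. A note on Sylvester's four-point problem. *Studia Sci. Math. Hungar.*, 38:73–77, 2001.

[4] R. Chitnis. Refined lower bounds for nearest neighbor condensation. In *Proc. ALT*, 2022.

[5] E. Christiansen. An upper bound on prototype set size for condensed nearest neighbor. arXiv:1309.7676, 2013.

[6] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.*, 1:25–44, 1986.

[7] A. Flores-Velazco. Social distancing is good for points too! In *Proc. CCCG*, 2020. arXiv:2006.15650.

[8] A. Flores-Velazco and D. M. Mount. Guarantees on nearest-neighbor condensation heuristics. In *Proc. CCCG*, 2019. arXiv:1904.12142.

[9] A. Flores-Velazco and D. M. Mount. Coresets for the nearest-neighbor rule. In *Proc. ESA*, 2020. arXiv:2002.06650.

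[10] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. In *Proc. NIPS*, pages 370–378, 2014.

[11] I. A. D. Gunn and L. I. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv:1902.02660, 2019.

[12] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 45(3):462–496, 2011.

[13] P. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory*, 14(3):515–516, 1968.

[14] O. Kerem and R. Weiss. On error and compression rates for prototype rules. In *Proc. AAAI*, 2023. arXiv:2206.08014.

[15] G. Wilfong. Nearest neighbor problems. In *Proc. SoCG*, pages 224–233, 1991.
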